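# The Signaling Complexity of Noncooperative and Cooperative Demand-Side Management with General Convex User Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed demand-side management is valued for needing little signaling. We determine how little is possible in a day-ahead model with $N$ active users, $H$ time-slots, arbitrary compact convex load sets, convex private costs, and a smooth, increasing, convex price on a bounded load range. Our lower bounds hold for all randomized protocols, whatever their messages contain and whatever the users compute. The noncooperative problem has an explicit population threshold $N^\star$. For $N<N^\star$, the equilibrium is unique and accuracy $\epsilon$ takes $\Theta(\sqrt N\log(1/\epsilon))$ rounds as $\epsilon\to0$, with constants that depend on $N/N^\star$ and on the spread of the price slope. For $N\ge N^\star+2$, inverse-polynomial accuracy takes $2^{\Omega(H)}$ bits in the worst case. The cooperative optimum takes $\Theta(\epsilon^{-1/2})$ rounds for every $N\ge2$. The round bounds are attained by exchanging aggregate load curves. On sufficiently long horizons, they cannot be improved by any protocol that uses subexponentially many bits. The same argument removes the usual span assumption from the $\Omega(\sqrt\kappa\log(1/\epsilon))$ round lower bound for distributed strongly convex optimization in high dimension.**

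***Index Terms*—Communication complexity, demand-side management, distributed optimization, game theory, pointer chasing, smart grid.**

## I. Introduction

In day-ahead demand-side management (DSM), users who own generators or storage devices exchange load curves with a central unit until their schedules settle. Schemes of this kind have been developed for shiftable loads, electric vehicles, and general aggregative games [2]–[4].

Atzeni, Ordóñez, Scutari, Palomar, and Fonollosa [1] compare two such schemes, and their analysis allows any compact convex device model. One scheme seeks a Nash equilibrium, and the other minimizes the total expense. The two exchange essentially the same messages. However, the first is slower in their experiments, and it is guaranteed to converge only up to a certain number of active users, 120 in their test case.

This comparison concerns two particular algorithms. A designer needs to know which differences belong to the problems themselves. Could richer messages save rounds? Must selfish coordination slow down as users are added? Does a grid really tolerate only a limited number of selfish users? We answer these questions for general convex user models.

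(i) *Below a threshold, equilibrium is cheap.* For $N<N^\star$, a protocol based on aggregate loads finds the unique equilibrium in $O(\sqrt N\log(1/\epsilon))$ rounds (Theorem 1). On long horizons this order is optimal (Theorem 2).

(ii) *Above the threshold, every protocol fails.* For $N\ge N^\star+2$, an approximate equilibrium requires exponentially many bits in the worst case (Theorem 3). If $N_0$ is the population allowed by [1], then $N^\star\ge16N_0^2$.

(iii) *Cooperation has no threshold.* It takes $\Theta(\epsilon^{-1/2})$ rounds for every $N\ge2$, where the lower bound again concerns long horizons (Theorem 4).

The closest round lower bounds are those of Arjevani and Shamir [5]. Their multi-round results restrict the vectors that a machine may compute, and their unrestricted result covers one round. Later bounds likewise assume span, oracle, or zero-respecting algorithms [6]–[8]. Unrestricted bounds are known for the total number of bits [9], [10], and for rounds in low-dimensional linear programming [11]. We know of no earlier unrestricted bound that matches the accelerated rates.

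Our construction combines Nesterov's chain [12] with pointer chasing [13], [14]. The pointers are encoded by nearly orthogonal vectors, a device also used in [15]. The key step is to choose the amplitudes along the chain so that the solution is exactly the vertex selected by the pointers.

For congestion games with nonnegative flows, curvature conditions for monotonicity and uniqueness appear in [16], [17], and uniqueness over polymatroids in [18]. Computational hardness for routing and Cournot games is studied in [19], [20]. Theorem 3 instead bounds communication, in the tradition of [21], [22]. It rests on the fixed-point lower bound of [24], which strengthens [23], and on the idea of making players imitate each other [25].

Section II describes the model. Sections III and IV treat the noncooperative and cooperative problems. Section V evaluates the results, and Section VI concludes. The proofs are in the appendices.

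## II. Smart Grid Model

### A. Demand-Side Model

Each active user $n=1,\dots,N$ chooses a load curve $\mathbf l_n$ from a nonempty compact convex set
$$\Omega_n\subseteq[-\zeta^{(\min)},\zeta^{(\max)}]^H,\qquad 0<\zeta^{(\min)}\le\zeta^{(\max)}.$$
Negative loads are sales. The user also pays a private cost $V_n(\mathbf l_n)$, which is finite, convex, and lower semicontinuous on $\Omega_n$. Only user $n$ knows $(\Omega_n,V_n)$. The model of [1] is the case in which $V_n$ is the least production cost of a load curve.

The passive load $\mathbf L^{(\mathcal P)}\in\mathbb R^H$ is public. It is net of renewable production and may have either sign. The aggregate load is $\mathbf L=\mathbf L^{(\mathcal P)}+\sum_n\mathbf l_n$. We assume that every feasible profile satisfies
$$L(h)\in\mathcal I\triangleq[L^{(\min)},L^{(\max)}],\qquad 0<L^{(\min)}<L^{(\max)}.$$

### B. Energy Cost and Pricing Model

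The unit price $C$ is three times continuously differentiable on $\mathcal I$ and satisfies
$$C'>0,\qquad C''\ge0,\qquad 2C'\ge\zeta^{(\min)}C''. \tag{1}$$
The last inequality is [1, eq. (22)]. It makes each user's problem convex. We call $(C,\mathcal I,\zeta^{(\min)},\zeta^{(\max)})$ the *grid*.

With $G(x)\triangleq xC(x)$, the individual and aggregate expenses are
$$f_n(\mathbf l)=\sum_hC(L(h))\,l_n(h)+V_n(\mathbf l_n),\qquad f^{(\mathcal D)}(\mathbf l)=\sum_hG(L(h))+\sum_nV_n(\mathbf l_n).$$
Accuracy is measured per time-slot. A feasible profile is an *$\epsilon$-equilibrium* if no user can save more than $\epsilon H$ by deviating. It is *$\epsilon$-optimal* if $f^{(\mathcal D)}$ is within $\epsilon H$ of its minimum.

### C. Signaling Model

In each *round*, all users simultaneously post messages. A message may depend in any way on the sender's data, the public data, shared random bits, and all earlier messages. Messages are self-delimiting, and $S\ge2$ bounds their total length in bits. At the end, each user outputs a feasible load curve. A protocol solves a problem if it succeeds with probability at least $2/3$ on every instance.

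The central unit has no private data, so the users can compute anything that it could broadcast. Lower bounds in this model therefore apply to [1] and to peer-to-peer schemes. Our upper bounds are deterministic and use only the sums of the messages.

## III. Noncooperative DSM Approach

### A. The Population Threshold

Write the center and the half-width of the link range as
$$\bar\zeta\triangleq\tfrac12(\zeta^{(\max)}-\zeta^{(\min)}),\qquad \zeta\triangleq\tfrac12(\zeta^{(\max)}+\zeta^{(\min)}),$$
and let $\hat C\triangleq C+\bar\zeta C'$. Define
$$N^\star\triangleq\min_{x\in\mathcal I}\frac{4\,C'(x)\,\hat C'(x)}{\zeta^2\,C''(x)^2}, \tag{2}$$
which is infinite for affine prices. We also use
$$\theta\triangleq\sqrt{N/N^\star},\qquad \mu\triangleq\min_{\mathcal I}C',\qquad\beta\triangleq\max_{\mathcal I}\hat C',\qquad\chi\triangleq\beta/\mu.$$

### B. Accelerated Frozen-Slope Algorithm

A user's marginal grid expense in a slot is
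$$C(L)+C'(L)l_n=\hat C(L)+C'(L)(l_n-\bar\zeta).$$
If the slope in the last term is frozen at a load estimate $\mathbf y\in\mathcal I^H$, these expressions form a gradient. With $\Psi'=\hat C$, the corresponding potential is
$$\Phi_{\mathbf y}(\mathbf l)\triangleq\sum_h\Psi(L(h))+\sum_n\Big[\frac12\sum_hC'(y(h))(l_n(h)-\bar\zeta)^2+V_n(\mathbf l_n)\Big]. \tag{3}$$

**Algorithm 1: Accelerated Frozen-Slope Algorithm**

`Data`: Set $t=0$ and $k=\lceil192\chi^{3/2}\sqrt N/(1-\theta)\rceil$. Each user starts from a minimizer $\mathbf l_n^{(0)}$ of $V_n$.

`(S.1)`: Stop if the prescribed number of iterations has been reached.

`(S.2)`: The central unit broadcasts the aggregate load $\mathbf y^{(t)}$ of $\mathbf l^{(t)}$, rounded within $\mathcal I^H$.

`(S.3)`: Starting from $\mathbf l^{(t)}$, the users take $k$ accelerated proximal-gradient steps on $\Phi_{\mathbf y^{(t)}}$. Each step uses one aggregate load for the first sum in (3) and handles the bracketed terms locally. Call the result $\mathbf l^{(t+1)}$.

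`(S.4)`: Set $t\leftarrow t+1$ and go to `(S.1)`.

**Theorem 1:** *Suppose that $N<N^\star$. Then every instance has exactly one equilibrium load profile. For all $\epsilon$ below a constant depending on the grid and $N$, Algorithm 1 finds an $\epsilon$-equilibrium in*
$$O\big(\chi^{3/2}(1-\theta)^{-2}\sqrt N\,\ln(1/\epsilon)\big)$$
*rounds, with an absolute implied constant. In each round, a user sends $H$ numbers of $O(\ln(1/\epsilon))$ bits.*

*Proof:* See Appendix I-A.

*Remark 1.1:* Algorithm 1 is synchronous, and its steps must be followed as a protocol. It is the output that no user has an appreciable incentive to leave.

### C. Optimality of the Number of Rounds

**Theorem 2:** *There is an absolute constant $K$ with the following property. Fix any grid and any $N\ge2$, let $\epsilon$ be small enough in terms of these, and suppose that*
$$H\ge K N^{3/2}\ln(1/\epsilon)\,\ln\big(SN\ln(1/\epsilon)\big).$$
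*Then every protocol that finds an $\epsilon$-equilibrium with at most $S$ bits needs at least $\frac1{30}\sqrt N\ln(1/\epsilon)$ rounds. This holds even if all $\Omega_n$ are polytopes and all $V_n$ vanish.*

*Proof:* See Appendix II-C.

*Remark 2.1:* The horizon needs to grow only logarithmically with $S$. For fixed $N$ and $\epsilon$, beating the bound therefore takes $2^{\Omega(H)}$ bits.

The construction also applies to the standard problem of distributed optimization.

**Corollary 2.1:** *Let $\kappa\ge3$, and let $\epsilon$ be small enough in terms of $\kappa$. Two machines hold smooth, strongly convex functions $\phi_A,\phi_B$ on $\mathbb R^H$, each with condition number at most $\kappa$. Let $\mathbf v^\star$ minimize $\phi_A+\phi_B$, and suppose that*
$$H\ge K\kappa^{3/2}\ln(1/\epsilon)\ln\big(S\kappa\ln(1/\epsilon)\big).$$
*Then every protocol with at most $S$ bits, after which one machine outputs $\mathbf v$ with $\|\mathbf v-\mathbf v^\star\|^2\le\epsilon\|\mathbf v^\star\|^2$, needs at least $\frac1{40}\sqrt\kappa\ln(1/\epsilon)$ rounds.*

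*Proof:* See Appendix II-D.

Distributed accelerated gradient descent attains this order. The hard functions in [5] are quadratic, whereas ours are piecewise quadratic.

### D. Beyond the Threshold

**Theorem 3:** *There are absolute constants $c_1,c_2>0$ with the following property. Fix a grid and $N\ge N^\star+2$. For all sufficiently large $H$, every protocol that finds an $H^{-c_1}$-equilibrium uses at least $2^{c_2H}$ bits in the worst case, however many rounds it takes.*

*Proof:* See Appendix III.

*Remark 3.1:* In the hard instances all load sets are public, and only two users have secret costs. These costs are smooth and convex, but not separable across slots.

*Remark 3.2:* By Theorem 1, all equilibria give the same expenses when $N<N^\star$. Proposition 1.1 of [1] asserts this for every $N$. In the model of Section II, it can fail when $N\ge N^\star+2$, already with two slots and linear private costs (Appendix III-D).

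## IV. Cooperative DSM Approach

Since $G''=2C'+xC''>0$ on $\mathcal I$, the cooperative problem is convex for every $N$.

**Theorem 4:** *For every grid there are constants $c,K,\epsilon_0>0$ such that the following hold for all $N\ge2$ and $\epsilon\le\epsilon_0$.*

*(a) For every $H$, an $\epsilon$-optimal profile can be found in at most $K\epsilon^{-1/2}$ rounds. In each round, a user sends $H$ numbers of $O(\ln(N/\epsilon))$ bits.*

*(b) If $H\ge K\epsilon^{-3/2}\ln(S/\epsilon)$, every protocol that finds an $\epsilon$-optimal profile with at most $S$ bits needs at least $c\,\epsilon^{-1/2}$ rounds. This holds even if all $\Omega_n$ are polytopes and all $V_n$ vanish.*

*Proof:* See Appendices I-B and II-B.

*Remark 4.1:* Part (a) is a direct application of acceleration and is included to show that (b) is tight.

## V. Evaluation of the DSM Approaches

Neither approach always needs less signaling. Below the threshold and on long horizons, an accurate equilibrium takes logarithmically many rounds in $1/\epsilon$, while the cooperative optimum takes polynomially many. Above the threshold, at accuracy $H^{-c_1}$, cooperation takes polynomially many bits in $H$, while equilibrium takes exponentially many.

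The convergence condition [1, eq. (28)] reads
$$N\le N_0\triangleq\min_{\mathcal I}\frac{C'}{2\zeta C''}.$$
Since $\hat C'\ge C'$, (2) gives $N^\star\ge16N_0^2$.

The test case of [1] has a quadratic price, $L^{(\min)}=300$ kWh, $\zeta^{(\min)}=1$ kWh, and $\zeta^{(\max)}=1.5$ kWh. Thus $N_0=120$, whereas
$$N^\star=\frac{4\cdot300\cdot300.25}{1.25^2}=230\,592.$$
That test case also multiplies the price by slot-dependent constants. These leave (2) unchanged, and the proof of Theorem 1 applies slot by slot, with $\mu$ and $\beta$ taken over all slots. The hypothesis that all feasible profiles keep the load in $\mathcal I$ must still hold, and it becomes restrictive for large populations.

The lower bounds concern the general convex model on long horizons. They do not apply to a 24-slot day or to the particular battery and generator sets used as examples in [1]. They show that any scheme that beats these rates, or tolerates more users, must exploit additional structure.

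## VI. Conclusions

For general convex user models, exchanging aggregate load curves attains the optimal order of rounds, both for the cooperative problem and for the noncooperative problem below its threshold. On long horizons, no encoding of subexponential size does better. The number of selfish users that can be coordinated has a true limit, which (2) locates to within two users. The optimal number of rounds at a fixed horizon remains open.

## Appendix I: Upper Bounds

We use the following published result.

**Lemma 1** ([26, Prop. 2]): *Let $\phi$ be convex with $B$-Lipschitz gradient, let $\psi$ be closed and convex, and let $\mathbf z^\star$ minimize $\phi+\psi$. Starting from $\mathbf w^0=\mathbf z^0$, iterate*
$$\mathbf z^i=\operatorname{prox}_{\psi/B}\big(\mathbf w^{i-1}-B^{-1}(\nabla\phi(\mathbf w^{i-1})+\mathbf e^i)\big),\qquad \mathbf w^i=\mathbf z^i+\tfrac{i-1}{i+2}(\mathbf z^i-\mathbf z^{i-1}).$$
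*Then*
$$(\phi+\psi)(\mathbf z^k)-(\phi+\psi)(\mathbf z^\star)\le\frac{2B}{(k+1)^2}\Big(\|\mathbf z^0-\mathbf z^\star\|+\frac2B\sum_{i\le k}i\|\mathbf e^i\|\Big)^2.$$

Here $\psi$ contains the constraints and separates across users, while $\nabla\phi$ depends only on the aggregate load. We extend $\Psi$ and $G$ outside $\mathcal I$ by keeping their second derivatives constant.

The errors $\mathbf e^i$ come from rounding. If $r$ is our bound on $\|\mathbf z^0-\mathbf z^\star\|$, we round finely enough that the error term is at most $r$. The bound becomes $8Br^2/(k+1)^2$. In both applications, precision polynomial in $\epsilon/N$ per entry suffices.

### A. Proof of Theorem 1

*Contraction.* Let $T(\mathbf y)$ be the unique feasible minimizer of $\Phi_{\mathbf y}$. Each user's problem is convex. Comparing first-order conditions shows that a profile $\mathbf l$ with aggregate $\mathbf L$ is an equilibrium exactly when $\mathbf l=T(\mathbf L)$.

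Let $\rho'=\sqrt{\hat C'}$ and define the metric $d(\mathbf y,\mathbf y')\triangleq\|\rho(\mathbf y)-\rho(\mathbf y')\|$, with $\rho$ applied slotwise. Given $\mathbf y,\mathbf y'$, let $\bar c_h$ be the mean and $\Delta_h$ the difference of $C'(y(h))$ and $C'(y'(h))$. By (2),
$$(\sqrt{C'})'=\frac{C''}{2\sqrt{C'}}\le\frac{\rho'}{\zeta\sqrt{N^\star}}.$$
Since $(a-b)^2\le2(a+b)(\sqrt a-\sqrt b)^2$, it follows that
$$N\zeta^2\sum_h\frac{\Delta_h^2}{4\bar c_h}\le\theta^2d(\mathbf y,\mathbf y')^2. \tag{4}$$

Put $\mathbf l=T(\mathbf y)$, $\mathbf l'=T(\mathbf y')$, and $\mathbf z=\mathbf l-\mathbf l'$. Adding their optimality conditions gives
$$\sum_h\big(\hat C(L(h))-\hat C(L'(h))\big)\big(L(h)-L'(h)\big)+\sum_{n,h}\big(\bar c_hz_n(h)^2+\Delta_hw_n(h)z_n(h)\big)\le0,$$
where $w_n(h)=\frac12(l_n(h)+l'_n(h))-\bar\zeta$ has magnitude at most $\zeta$.

By the Cauchy–Schwarz inequality, the first sum is at least $d(\mathbf L,\mathbf L')^2$. Each term of the second is at least $-\zeta^2\Delta_h^2/(4\bar c_h)$. Hence (4) yields
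$$d(\mathbf L,\mathbf L')\le\theta\,d(\mathbf y,\mathbf y'). \tag{5}$$
There is thus a unique fixed point $\mathbf L^\star$, and $T(\mathbf L^\star)$ is the unique equilibrium.

*Inexact minimization.* For feasible $\mathbf l$, write $g_{\mathbf y}(\mathbf l)\triangleq\Phi_{\mathbf y}(\mathbf l)-\min\Phi_{\mathbf y}$. Strong convexity gives
$$g_{\mathbf y}(\mathbf l)\ge\frac\mu2\big(\|\mathbf l-T(\mathbf y)\|^2+\|\mathbf L(\mathbf l)-\mathbf L(T(\mathbf y))\|^2\big). \tag{6}$$
By (4), $\Phi_{\mathbf y'}-\Phi_{\mathbf y}$ is $b$-Lipschitz on the feasible set, with $b^2=4\beta\,d(\mathbf y,\mathbf y')^2$. Let $g=g_{\mathbf y}(\mathbf l)$, and consider a feasible competitor at distance $s$ from $T(\mathbf y)$. Applying (6) to both points gives
$$g_{\mathbf y'}(\mathbf l)\le g+b\sqrt{2g/\mu}+\max_{s\ge0}\Big(bs-\frac{\mu s^2}2\Big)\le2g+4\chi\,d(\mathbf y,\mathbf y')^2. \tag{7}$$

Let $\nu=(1+\theta)/2$ and $e_t=e_0\nu^t$. We claim that
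$$d(\mathbf y^{(t)},\mathbf L^\star)\le e_t,\qquad g_{\mathbf y^{(t)}}(\mathbf l^{(t)})\le72\chi e_t^2. \tag{8}$$
The initial profile minimizes every $V_n$. Therefore (8) holds at $t=0$ with $e_0^2=O(H)$, where the constant depends only on the grid and $N$.

Assume (8) at time $t$. Lemma 1 applies with $B=N\beta$ and, by (6), with $r^2=144\chi e_t^2/\mu$. The choice of $k$ gives
$$g_{\mathbf y^{(t)}}(\mathbf l^{(t+1)})\le\frac{(1-\theta)^2}{32\chi}e_t^2. \tag{9}$$
By (6), the new aggregate is within $d$-distance $(1-\theta)e_t/4$ of the aggregate of $T(\mathbf y^{(t)})$. Allow the same error for rounding. Then (5) gives $d(\mathbf y^{(t+1)},\mathbf L^\star)\le\nu e_t$. By (7) and (9), the new gap is at most $18\chi e_t^2\le72\chi e_{t+1}^2$. This proves (8).

*Deviations.* Let $\mathbf l=\mathbf l^{(t+1)}$ and $\mathbf y=\mathbf y^{(t)}$, so that $\|\mathbf y-\mathbf L\|=O(\sqrt H\nu^t)$. Suppose that a deviation saves user $n$ the amount $A$. By convexity, a fraction $s\in(0,1]$ of it saves at least $sA$.

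The partial derivative of $\Phi_{\mathbf y}-f_n$ in $l_n(h)$ is
$$\big(C'(y(h))-C'(L(h))\big)(l_n(h)-\bar\zeta).$$
Integrating along the partial deviation and using (9), we obtain
$$sA\le O\big(H(\nu^{2t}+s\nu^t+s^2)\big).$$
Taking $s=\nu^t$ gives $A=O(H\nu^t)$. For small $\epsilon$, it therefore suffices to run $O((1-\theta)^{-1}\ln(1/\epsilon))$ iterations of $k+1$ rounds each. ∎

### B. Proof of Theorem 4(a)

Let $\Delta=L^{(\max)}-L^{(\min)}$ and $\Gamma=\max_{\mathcal I}G''$. The widths of the sets $\Omega_n$ in slot $h$ sum to at most $\Delta$. Round each width up to a positive multiple $w_{n,h}$ of $\Delta/N$. One round gives $W_h=\sum_nw_{n,h}\le2\Delta$.

Use the norm whose square is $\sum_{n,h}(W_h/w_{n,h})z_n(h)^2$. By the Cauchy–Schwarz inequality, $\sum_hG(L(h))$ has a $\Gamma$-Lipschitz gradient in this norm. The feasible set has squared diameter at most $\sum_hW_h^2\le4\Delta^2H$. By Lemma 1, the gap after $k$ further rounds is at most $32\Gamma\Delta^2H/(k+1)^2$. ∎

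## Appendix II: Lower Bounds on the Number of Rounds

### A. A Chain of Hidden Load Patterns

Let $\varphi_1,\dots,\varphi_k$ be independent, uniformly random maps from a set $\mathcal U$ of size $U$ to itself. Alice holds the maps of odd index and Bob those of even index. Fix a public $p_0\in\mathcal U$ and put $p_j=\varphi_j(p_{j-1})$.

The next lemma is a version of the pointer-chasing bounds in [13], [14]. We prove the form that we need.

**Lemma 2:** *Let $U=10^4k^2(\lceil S\rceil+k)$. After $R$ rounds and at most $S$ bits, neither party can guess $p_i$ with probability above $1/10$, for any $i$ with $R+2\le i\le k$.*

*Proof:* By averaging, fix all random bits. Let the guess be posted in round $R+1$, and let later rounds be silent. The transcript then has at most $S'=S+\lceil\log_2U\rceil$ bits.

Let $W_t$ consist of $p_0,\dots,p_t$ and the messages of the first $t$ rounds. Let $\eta_t$ be the expected total variation distance between the law of $p_{t+1}$ given $W_t$ and the uniform law. Clearly $\eta_0=0$.

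Each value of $W_{t-1}$ imposes separate conditions on the two inputs, so they remain independent given $W_{t-1}$. Let $Z$ consist of $W_{t-1}$ and the round-$t$ message of the owner of $\varphi_{t+1}$. Conditional independence has two consequences:

- the law of $p_t$ given $Z$ equals its law given $W_{t-1}$;
- the law of $\varphi_{t+1}$ given $W_t$ equals its law given $Z$.

Let $D(u,Z)\in[0,1]$ be the distance from uniform of $\varphi_{t+1}(u)$ given $Z$. Then
$$\eta_t=\mathbb E\,D(p_t,Z)\le\eta_{t-1}+\frac1U\sum_u\mathbb E\,D(u,Z).$$
The values $\varphi_{t+1}(u)$ are independent of each other and of $p_0,\dots,p_{t-1}$. Hence
$$\sum_uI(\varphi_{t+1}(u);Z)\le I(\varphi_{t+1};Z)\le S'.$$
Pinsker's and Jensen's inequalities give $\eta_t\le\eta_{t-1}+\sqrt{S'/U}$. The guess is part of $W_{i-1}$, so it is correct with probability at most $1/U+k\sqrt{S'/U}\le1/10$. ∎

*Code.* Divide the horizon into layers $0,\dots,k$ of
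$$m=2\Big\lfloor\frac H{2(k+1)}\Big\rfloor\ge\frac H{2(k+1)}$$
slots each. Any remaining slots carry constant loads. Identify $\mathcal U$ with vectors in $\{\pm1\}^m$ whose entries sum to zero and which satisfy
$$|\langle u,u'\rangle|\le\delta m\qquad(u\ne u').$$
Such vectors exist if $m>8\delta^{-2}\ln U$. Indeed, take vectors $(v,-v)$ with $v$ uniformly random, and apply Hoeffding's inequality and a union bound. The horizon assumptions in the theorems ensure this condition for the values of $k$ and $\delta$ chosen below.

*Users.* For $1\le j\le k$, let the *link* $\mathcal K_j$ be the convex hull of zero and the $U$ vectors that equal $-u$ on layer $j-1$, equal $\varphi_j(u)$ on layer $j$, and vanish elsewhere.

Let $M=\lfloor N/2\rfloor$, and choose amplitudes $\sigma/M\ge a_0>a_1>\dots>a_{k+1}=0$. Give $M$ users the set $\sum_{j\text{ odd}}a_j\mathcal K_j$, and give another $M$ users the set $\sum_{j\text{ even}}a_j\mathcal K_j$. Any remaining user has the set $\{\mathbf 0\}$. All private costs vanish.

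The passive load equals the midpoint $\bar L$ of $\mathcal I$, plus $Ma_0p_0$ on layer 0. Every aggregate load is within $2\sigma$ of $\bar L$, so the instance is admissible for a small $\sigma$ depending only on the grid. Alice and Bob can each simulate one group of users.

*Reference profile.* Let $\mathbf l^\star$ select, in each link $j$, the generating vector indexed by $p_{j-1}$. Its aggregate on layer $j$ is
$$\bar L+y_jp_j,\qquad y_j\triangleq M(a_j-a_{j+1}).$$

For a feasible $\mathbf l$, let each user write each link component as a convex combination of the generating vectors, using a rule fixed in advance. Let $w_j$ be the weight on the vector indexed by $p_{j-1}$, averaged over the $M$ owners of link $j$. The party that simulates them can guess $p_{j-1}$ by sampling from these weights. By Lemma 2, the output of an $R$-round protocol satisfies
$$\mathbb E\,w_j\le1/10\qquad\text{for }j\ge R+3. \tag{10}$$

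**Lemma 3:** *Let $\mathbf F_n\in\mathbb R^H$ be given for each user. Suppose that, for every owner of link $j$, $\mathbf F_n$ equals a constant plus $\pi_j^-p_{j-1}$ on layer $j-1$, and a constant plus $\pi_j^+p_j$ on layer $j$. Suppose also that*
$$\pi_j^-\ge\pi_j^+\ge0,\qquad\delta(\pi_j^-+\pi_j^+)\le\tfrac12(\pi_j^--\pi_j^+). \tag{11}$$
*Then every feasible $\mathbf l$ satisfies*
$$\sum_n\langle\mathbf F_n,\mathbf l_n-\mathbf l_n^\star\rangle\ge\frac m2\sum_jMa_j(\pi_j^--\pi_j^+)(1-w_j).$$

*Proof:* The constants contribute nothing, because code vectors sum to zero. The generating vector indexed by $p_{j-1}$ has inner product $-m(\pi_j^--\pi_j^+)$ with $\mathbf F_n$. Every other generating vector, including zero, has inner product at least $-\delta m(\pi_j^-+\pi_j^+)$. Apply (11) and sum over links and users. ∎

### B. Proof of Theorem 4(b)

Take $\sigma$ small enough that $\gamma\le G''\le2\gamma$ within $2\sigma$ of $\bar L$, for some $\gamma>0$. Let $r$ be the largest integer with $\gamma\sigma^2/(1024r^2)\ge\epsilon$. Set
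$$k+1=4r,\qquad Ma_j=\sigma\Big(1-\frac j{k+1}\Big)^2,\qquad\delta=\frac1{8(k+1)}.$$
Then $y_j=\sigma(2(k-j)+1)/(k+1)^2$.

Take $F_n(h)=G'(L^\star(h))$. On layer $j$, this equals a constant plus $\pi_jp_j$, where
$$\pi_j=\tfrac12\big(G'(\bar L+y_j)-G'(\bar L-y_j)\big).$$
Thus $\pi_j^-=\pi_{j-1}$ and $\pi_j^+=\pi_j$, and
$$\pi_j^--\pi_j^+\ge\frac{2\gamma\sigma}{(k+1)^2},\qquad\pi_j^-+\pi_j^+\le\frac{8\gamma\sigma}{k+1}.$$
So (11) holds.

Let $\bar w$ be the mean of $w_{r+1},\dots,w_{2r}$. For these links, $Ma_j\ge\sigma/4$. Convexity and Lemma 3 give
$$f^{(\mathcal D)}(\mathbf l)-f^{(\mathcal D)}(\mathbf l^\star)\ge\frac{\gamma\sigma^2H}{512r^2}(1-\bar w).$$
An $\epsilon$-optimal profile therefore has $\bar w\ge1/2$. If $R\le r-2$, then (10) and Markov's inequality show that this has probability at most $1/5$ over the random instance. Hence $R\ge r-1=\Omega(\epsilon^{-1/2})$. ∎

### C. Proof of Theorem 2

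Take $\sigma$ small enough that $\gamma\le C'\le2\gamma$ and $\sigma C''\le C'$ within $2\sigma$ of $\bar L$. Let $\lambda\in(0,1)$ solve $M(1-\lambda)^2=8\lambda$, and put $\omega=1-\lambda$. Then $\lambda>1/10$, so $\omega^{-2}=O(N)$. Moreover,
$$\ln(1/\lambda)\le\lambda^{-1/2}-\lambda^{1/2}=\sqrt{8/M}.$$
Set
$$k=\Big\lfloor\frac{\sqrt M}{16}\ln\frac1\epsilon\Big\rfloor,\qquad Ma_j=\sigma(\lambda^j-\lambda^{k+1}),\qquad\delta=\frac\omega{20}.$$
Then $y_j=\sigma\omega\lambda^j$ and $\lambda^{2k}\ge\epsilon^{0.36}$.

Let $\mathbf F_n(\mathbf l)=\nabla_{\mathbf l_n}f_n(\mathbf l)$, and write $\tilde c(s)=\frac12(C'(\bar L+s)+C'(\bar L-s))$. At $\mathbf l^\star$, these vectors have the form required in Lemma 3, with
$$\pi_j^-=\int_0^{y_{j-1}}\tilde c-a_j\tilde c(y_{j-1}),\qquad\pi_j^+=\int_0^{y_j}\tilde c+a_j\tilde c(y_j).$$
Since $a_j\le\sigma\lambda^j/M=\sigma\omega^2\lambda^{j-1}/8$, we have
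$$\pi_j^--\pi_j^+\ge\gamma(y_{j-1}-y_j-4a_j)\ge\tfrac12\gamma\sigma\omega^2\lambda^{j-1},$$
$$\pi_j^-+\pi_j^+\le2\gamma(y_{j-1}+y_j+a_j)\le5\gamma\sigma\omega\lambda^{j-1}.$$
So (11) holds.

The map $\mathbf F$ is monotone on this instance. In one slot, the quadratic form of its Jacobian at $z\in\mathbb R^N$ is
$$C'(\|z\|^2+Z^2)+C''Z\sum_nl_nz_n,\qquad Z=\sum_nz_n.$$
This is nonnegative because $(\sum_nl_n^2)^{1/2}\le\sqrt2\,\sigma$ and $\sigma C''\le C'$.

Now let $\mathbf l$ be an $\epsilon$-equilibrium. Moving a fraction $\sqrt\epsilon$ of the way toward $\mathbf l_n^\star$ saves user $n$ at most $\epsilon H$. Taylor's theorem then gives
$$\langle\mathbf F_n(\mathbf l),\mathbf l_n-\mathbf l_n^\star\rangle\le K_0\sqrt\epsilon\,H,$$
where $K_0$ depends only on the grid. Sum over the users, apply monotonicity, and keep the term $j=k$ in Lemma 3. This yields
$$\frac{\gamma\sigma^2\omega^3\epsilon^{0.36}}{8(k+1)}(1-w_k)\le NK_0\sqrt\epsilon.$$
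For small $\epsilon$, this forces $w_k>1/2$. By (10), that has probability at most $1/5$ if $R\le k-3$. Hence $R\ge k-2$. Since $M\ge N/3$, this is at least $\frac1{30}\sqrt N\ln(1/\epsilon)$ for small $\epsilon$. ∎

### D. Proof of Corollary 2.1

Use the sets $\Omega_A,\Omega_B$ of the two groups in Appendix II-C, with $\sigma=1$ and $M=\lfloor(\kappa-1)/2\rfloor\ge\kappa/5$. Let $\mathbf b$ equal $Ma_0p_0$ on layer 0 and vanish elsewhere. For $X\in\{A,B\}$, define
$$\phi_X(\mathbf v)=\tfrac14\|\mathbf v\|^2-\tfrac12\mathbf b^{\mathrm T}\mathbf v+M\max_{\mathbf l\in\Omega_X}\big(-\mathbf v^{\mathrm T}\mathbf l-\tfrac12\|\mathbf l\|^2\big).$$
This function is $\frac12$-strongly convex and $(M+\frac12)$-smooth, so its condition number is at most $\kappa$.

Let $\mathbf v^\star$ equal $y_jp_j$ on each layer $j$ and zero elsewhere. The verification of (11) with $\tilde c\equiv1$ shows that $\mathbf l_X^\star$ minimizes $\langle\mathbf v^\star+\mathbf l_X^\star,\cdot\rangle$ over $\Omega_X$. Therefore $\mathbf l_X^\star$ is the maximizer in $\phi_X(\mathbf v^\star)$. Since $\mathbf v^\star=\mathbf b+M\mathbf l_A^\star+M\mathbf l_B^\star$, the gradient of $\phi_A+\phi_B$ vanishes at $\mathbf v^\star$.

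We have $\|\mathbf v^\star\|^2\le m\omega^2/(1-\lambda^2)$, and distinct code vectors are at squared distance at least $m$. For small $\epsilon$, we also have $\epsilon/(1-\lambda^2)<\lambda^{2k}/4$. Nearest-neighbor decoding on layer $k$ then recovers $p_k$ from any successful output. Lemma 2 gives $R\ge k-1\ge\frac1{40}\sqrt\kappa\ln(1/\epsilon)$. ∎

## Appendix III: Proof of Theorem 3

The grid and $N$ are fixed throughout. The notation $\operatorname{poly}(q)$ denotes a polynomial of absolute degree whose coefficients may depend on them.

### A. A Hard Fixed-Point Problem

We use the following theorem of Ganor, Karthik, and Pálvölgyi [24]. Alice and Bob each hold an $O(1)$-Lipschitz map from $[0,1]^q$ to $[0,1]^{q/2}$, with normalized Euclidean norms. For some constant accuracy, finding an approximate fixed point of the concatenated map requires $2^{\Omega(q)}$ bits of randomized communication.

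Translate the cube to $[-\frac12,\frac12]^q$ and extend the maps to $\mathbb R^q$ by projecting onto it. Pad each map with zeros and convolve it with a smooth kernel of inverse-polynomial width. Each party can do this alone.

We obtain private maps $\mathbf g_A,\mathbf g_B$ whose first two derivatives are bounded by $\operatorname{poly}(q)$. Their sum $\mathbf g$ takes values in $[-\frac12,\frac12]^q$. For an absolute constant $c$, finding $\mathbf u$ with
$$\|\mathbf g(\mathbf u)-\mathbf u\|_\infty\le q^{-c} \tag{12}$$
still requires $2^{\Omega(q)}$ bits.

### B. Two Slots That Make Users Imitate Each Other

Let $M=\lfloor N/2\rfloor$, so that $2M\ge N^\star+1$. Let $x_0$ attain the minimum in (2). Put $\ell^\pm=\bar\zeta\pm\zeta$ and
$$d^\pm=1+\ell^\pm\frac{C''(x_0)}{C'(x_0)},\qquad\bar d=\frac{d^++d^-}2\ge1.$$
By (2), $(d^+-d^-)^2/4=4\bar d/N^\star$. The matrix
$$\begin{pmatrix}1/M+d^+&-\bar d\\-\bar d&1/M+d^-\end{pmatrix}$$
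therefore has determinant
$$\frac1{M^2}+\frac{2\bar d}M-\frac{4\bar d}{N^\star}\le\frac{\bar d}{M^2}\Big(1+2M-\frac{4M^2}{N^\star}\Big)<0.$$
Move $x_0$ and $\ell^\pm$ slightly into the interiors of their ranges. The determinant stays negative, $\bar d$ stays positive, and $D\triangleq d^+-d^->0$.

There is then a unit vector $(\alpha,\alpha')$ with positive entries on which the quadratic form is negative. With
$$P=\alpha^2d^++\alpha'^2d^-,\qquad Q=2\alpha\alpha'\bar d>0,$$
this says that $\vartheta\triangleq M(Q-P)-1>0$.

Form two groups $A$ and $B$ of $M$ users. Any remaining user has zero load. On a pair of slots, let user $n$ choose $x_n\in[-1,1]$ and take the loads
$$\begin{aligned}&(\ell^++\sigma\alpha x_n,\ \ \ell^--\sigma\alpha'x_n),&&n\in A,\\&(\ell^--\sigma\alpha'x_n,\ \ \ell^++\sigma\alpha x_n),&&n\in B.\end{aligned}$$
Set the passive load so that the aggregate equals $x_0$ when all $x_n$ vanish. Give each user a linear private cost that cancels the user's marginal expense at this point. For small $\sigma$, all load constraints hold.

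We measure expenses in units of $\sigma^2C'(x_0)$. Load perturbations $z_n$ with sum $Z$ change the marginal expense in a slot by $C'(x_0)(z_n+d^\pm Z)+O(\sigma^2)$. Hence, for $n\in A$, the derivative in $x_n$ is
$$x_n+MP\bar x_A-MQ\bar x_B+O(\sigma), \tag{13}$$
where $\bar x_A,\bar x_B$ are the group means. For $n\in B$, the groups are exchanged.

Add the private cost $\vartheta x_n^2/2$. The derivative becomes $(\mathcal Ax)_n+O(\sigma)$, where for $n\in A$
$$(\mathcal Ax)_n=M(Q-P)(x_n-\bar x_A)+MQ(\bar x_A-\bar x_B).$$
The matrix $\mathcal A$ is symmetric and positive semidefinite. Its kernel consists of the vectors with all entries equal.

### C. The Reduction

Let $q$ be the largest even integer with $5q\le H$. Each of the $2M$ users chooses
$$\mathbf x_n=(\mathbf u_n,\mathbf v_n)\in\mathcal B\triangleq[-1,1]^{2q}.$$
Each coordinate acts on its own pair of slots, as above. Fix a user $1\in A$ and a user $2\in B$, and let $\eta>0$ be small.

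For each $i\le q$, add one more slot with base loads $\ell^+$ for $A$ and $\ell^-$ for $B$, and with base aggregate $x_0$. In it, user 1 adds $\sigma\sqrt\eta\,v_{1,i}$ and user 2 adds $\sigma\sqrt\eta\,u_{2,i}$. Again cancel the base marginal expenses by linear private costs. Any other slots carry constant loads.

Up to $O(\sigma)$ per coordinate, the new slots contribute

- $\eta\big((1+d^+)\mathbf v_1+d^+\mathbf u_2\big)$ to user 1's gradient in $\mathbf v_1$;
- $\eta\big((1+d^-)\mathbf u_2+d^-\mathbf v_1\big)$ to user 2's gradient in $\mathbf u_2$.

Choose $\tau=1/\operatorname{poly}(q)$ so that $\tau\|(\mathbf I-\mathrm J\mathbf g)^{\mathrm T}\|_\infty\le D/2$ everywhere, where $\mathrm J\mathbf g$ is the Jacobian. Give users 1 and 2 the further private costs $\eta\phi_1$ and $\eta\phi_2$, where
$$\begin{aligned}\phi_1(\mathbf u,\mathbf v)&=\tau\mathbf v^{\mathrm T}(\mathbf u-\mathbf g_A(\mathbf u))-\tfrac{1+d^-}2\|\mathbf u\|^2-\tfrac{1+d^+}2\|\mathbf v\|^2-d^+\mathbf u^{\mathrm T}\mathbf v,\\\phi_2(\mathbf u,\mathbf v)&=-\tau\mathbf v^{\mathrm T}\mathbf g_B(\mathbf u).\end{aligned}$$
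For $\eta\le1/\operatorname{poly}(q)$, the term $\vartheta\|\mathbf x_n\|^2/2$ keeps the total private costs convex. The load curve is an injective affine function of $\mathbf x_n$, so this is an instance of Section II. Alice can simulate group $A$, and Bob can simulate group $B$.

User $n$'s gradient is $(\mathcal A\mathbf x)_n+\eta\mathbf E_n(\mathbf x)$, up to $O(\sigma)$ per coordinate. The maps $\mathbf E_n$ are bounded by $\operatorname{poly}(q)$ and are $\operatorname{poly}(q)$-Lipschitz. When all users choose the same $(\mathbf u,\mathbf v)$, their sum is
$$\mathbf F(\mathbf u,\mathbf v)=\Big(-D\mathbf v+\tau(\mathbf I-\mathrm J\mathbf g(\mathbf u))^{\mathrm T}\mathbf v,\ \ \tau(\mathbf u-\mathbf g(\mathbf u))\Big). \tag{14}$$

Set $\sigma=\eta^2$, and let $\mathbf x$ be an $\epsilon$-equilibrium with $\epsilon H\le\sigma^4$. In our units, no deviation saves more than $O(\sigma^2)$, and each user's Hessian has norm $O(1)$. Moving a fraction $\sigma$ of the way toward any $\mathbf y\in\mathcal B$ shows that
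$$\langle(\mathcal A\mathbf x)_n+\eta\mathbf E_n(\mathbf x),\,\mathbf x_n-\mathbf y\rangle\le O(q\eta^2). \tag{15}$$

Sum (15) over $n$. Because $\mathcal A$ is symmetric and annihilates constant vectors, its terms add up to $\langle\mathcal A\mathbf x,\mathbf x\rangle\ge0$ for every $\mathbf y$.

First take $\mathbf y$ equal to the mean $\bar{\mathbf x}$ of the users' choices. Since $\mathcal A$ is positive definite on the complement of its kernel, we obtain
$$\max_n\|\mathbf x_n-\bar{\mathbf x}\|\le\eta\operatorname{poly}(q). \tag{16}$$
Next take an arbitrary $\mathbf y$, drop the nonnegative term, divide by $\eta$, and use (16). This gives
$$\langle\mathbf F(\bar{\mathbf x}),\bar{\mathbf x}-\mathbf y\rangle\le\xi\triangleq\eta\operatorname{poly}(q)\qquad\text{for all }\mathbf y\in\mathcal B. \tag{17}$$
Choose $\eta$ small enough that $\xi<\min\{\tau/4,D/16\}$.

Write $\bar{\mathbf x}=(\mathbf u,\mathbf v)$. We claim that $\|\mathbf v\|_\infty\le1/2$. Otherwise, let $v_i$ be an entry of largest magnitude. By symmetry, suppose that $v_i>1/2$. By (14), the $u_i$-component of $\mathbf F$ is at most $-D/4$. There are two cases.

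- If $u_i\le3/4$, moving $u_i$ to $1$ violates (17).
- If $u_i>3/4$, the $v_i$-component of $\mathbf F$ is at least $\tau/4$. Moving $v_i$ to $-1$ then violates (17).

This proves the claim. Each $v_i$ can therefore move by $1/2$ in either direction, so (17) gives
$$\|\mathbf u-\mathbf g(\mathbf u)\|_\infty\le2\xi/\tau.$$
Take $\eta$ to be a sufficiently high fixed power of $1/q$. By (16), Alice's output $\mathbf u_1$ then satisfies (12), even after rounding it to $O(q\log q)$ bits for Bob.

For large $H$, the required accuracy $\sigma^4/H$ is at least $H^{-c_1}$, with $c_1$ absolute. Any protocol for $H^{-c_1}$-equilibria thus solves the problem of Appendix III-A, and uses $2^{\Omega(q)}=2^{\Omega(H)}$ bits. ∎

### D. Proof of Remark 3.2

Use one pair of slots from Appendix III-B, with only the linear private costs. All marginal expenses vanish when every $x_n=0$. When every $x_n=1$, they equal $-\vartheta+O(\sigma)<0$ by (13). Both profiles are therefore equilibria.

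The expense of a user in $A$ differs between them, in the original units, by
$$\sigma C'(x_0)\Big[\ell^+\big(M(\alpha-\alpha')-\alpha\big)+\ell^-\big(M(\alpha-\alpha')+\alpha'\big)\Big]+O(\sigma^2).$$
The coefficients of $\ell^+$ and $\ell^-$ are not both zero. A small change of $\ell^\pm$ makes the bracket nonzero and preserves $\vartheta>0$. For small $\sigma$, the two expenses differ. ∎
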